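# Sum or product: the cost of the sign test in a three-term conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ITTCG algorithm of Deng and Wan is derived from the memoryless BFGS direction, but it drops the third term whenever a sign test fails. We determine what this test costs under the worst steps allowed by the Wolfe conditions. We consider $C^2$ functions with Hessian eigenvalues in $[\mu,L]$, fix $L\ge1$ and a sufficiently small Armijo constant, and let $\kappa=L/\mu$ and $1/(1-\sigma)$ be large, where $\sigma$ is the curvature constant. If $L<2$, the method without the test needs $\Theta(\kappa+1/(1-\sigma))$ iterations per digit, asymptotically and in the worst case. With the test it needs $\Theta(\kappa/(1-\sigma))$. The product is also the exact order for the Hager–Zhang direction, for two three-term directions of Andrei, and for memoryless BFGS itself when $L>2$. The additive upper bound comes from an explicit local rate, valid for unscaled L-BFGS with any memory when the Hessian at the solution has eigenvalues in $(0,2)$.

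**Keywords:** three-term conjugate gradient method; memoryless BFGS; Wolfe line search; worst-case rate

**AMS Subject Classifications:** 90C30; 90C53; 65K05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and strongly convex, with minimizer $x^*$. We study iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\tag{1}$$

where $g_k=\nabla f(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The stepsize $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{2}$$

with $0<\delta<1/2$ and $\delta\le\sigma<1$. The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

Several well-known directions have a common form. Put

$$\eta_k=\frac{s_k^Tg_{k+1}}{y_k^Ts_k},\qquad p_k=g_{k+1}-\eta_ky_k,\qquad c_k=\omega_1+\omega_2\frac{\|y_k\|^2}{y_k^Ts_k},$$

where $\omega_1,\omega_2\ge0$ and $\omega:=\omega_1+\omega_2\ge1$. For $\tau_k\in[-1,1]$, let

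$$d_{k+1}=-g_{k+1}+\left(\frac{y_k^Tp_k}{y_k^Ts_k}-c_k\eta_k\right)s_k+\tau_k\eta_ky_k.\tag{3}$$

| Direction | $\tau_k$ | $(\omega_1,\omega_2)$ |
|---|---|---|
| Hager–Zhang [2] | $0$ | $(0,1)$ |
| THREECG (Andrei [3]) | $-1$ | $(1,0)$ |
| TTCG (Andrei [4]) | $-1$ | $(1,1)$ |
| Memoryless BFGS (Perry [5], Shanno [6]) | $1$ | $(1,0)$ |
| ITTCG (Deng and Wan [1]) | given by (4) | $(1,0)$ |

All of these satisfy a conjugacy condition of Dai–Liao type [7]. Related two-term directions, and a weight on the third term, were studied in [8,9].

Deng and Wan reversed Andrei's sign in order to obtain the secant equation $y_k^Td_{k+1}=-s_k^Tg_{k+1}$. As they note, this gives the memoryless BFGS direction. To protect descent, they then introduced the test

$$\tau_k=\begin{cases}1,&\text{if }(g_{k+1}^Ts_k)(g_{k+1}^Ty_k)<0,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

The test looks harmless, because it selects the candidate with the more negative value of $g_{k+1}^Td_{k+1}$. In this article, we ask whether it has a cost.

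Under exact line searches $\eta_k=0$, and all directions (3) coincide. Any difference must therefore lie in their tolerance of inexact steps. For a run of a method, let

$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k},$$

with $R=0$ if the run terminates. Define

$$N=\sup\frac1{\ln(1/R)}.\tag{5}$$

The supremum is over all dimensions, all $C^2$ functions with $\mu I\preceq\nabla^2f\preceq LI$, all initial points and all stepsizes satisfying (2). Thus $N$ is the worst-case asymptotic number of iterations needed to divide the error by $e$.

For fixed $L\ge1$, fixed sufficiently small $\delta$, and large $\kappa=L/\mu$ and $1/(1-\sigma)$, we prove that $N$ has the following exact orders.

| Direction | $1\le L<2$ | $L>2$ |
|---|---|---|
| Memoryless BFGS | $\kappa+1/(1-\sigma)$ | $\kappa/(1-\sigma)$ |
| ITTCG, and (3) with any constant $\tau<1$ | $\kappa/(1-\sigma)$ | $\kappa/(1-\sigma)$ |

For example, if $L=1$ and $1-\sigma=1/\kappa$, the test raises the cost from order $\kappa$ to order $\kappa^2$. The second row covers the directions of all four algorithms compared in [1], at the value $\delta=10^{-4}$ used there. Every lower bound is attained by strong Wolfe steps on a quadratic in at most three variables.

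The closest earlier results are of three kinds.

* Liu and Nocedal [10] proved R-linear convergence of L-BFGS under (2). Their argument bounds the decrease in a single step, which is proportional to $\delta(1-\sigma)/\kappa$, and so yields a product.
* Explicit rates are known for Polak–Ribière–Polyak and Fletcher–Reeves with exact searches [11]. They are also known for full-memory BFGS with unit steps [12] or Wolfe steps [13]. The eventual condition-independent rates in [13] rely on the accumulated Hessian approximation.
* Dixon [14], Nazareth [15], and Ansari-Önnestam and Forsgren [16] designed different recurrences that solve quadratics without exact searches. The construction in [16] allows arbitrary steps and uses curvature along two specially maintained vectors.

To our knowledge, neither the additive bound for unmodified limited-memory BFGS nor the product lower bounds have appeared before.

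Section 2 states the algorithms. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 concludes.

## 2. The algorithms

**Algorithm 2.1**

*Step 1.* Choose $x_0$. Set $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise take any $\alpha_k$ satisfying (2) and compute $x_{k+1}$ from (1).

*Step 3.* Choose $\tau_k\in[-1,1]$ and compute $d_{k+1}$ from (3). Increase $k$ by one and go to Step 2.

Write $a_k=-g_k^Td_k$.

**Lemma 2.1.** *Every direction of Algorithm 2.1 at a nonstationary point is a descent direction, and*

$$a_{k+1}\ge\tfrac12\|p_k\|^2+c_k\eta_k^2\,y_k^Ts_k.\tag{6}$$

*Proof.* If $a_k>0$, then (2) gives $y_k^Ts_k>0$. Omit the indices and write $g=g_{k+1}$. Since $g^Ts=\eta\,y^Ts$,

$$\begin{aligned}a_{k+1}&=\|g\|^2-(1+\tau)\eta\,g^Ty+\eta^2\|y\|^2+c\eta^2y^Ts\\&=\frac{1-\tau}2\left(\|g\|^2+\eta^2\|y\|^2\right)+\frac{1+\tau}2\|p\|^2+c\eta^2y^Ts.\end{aligned}$$

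Now (6) follows from $\|p\|^2\le2(\|g\|^2+\eta^2\|y\|^2)$. Its right-hand side vanishes only if $g=0$. □

The algorithm in [1] has a further safeguard, which acts when the direction with $\tau_k=0$ is not a descent direction. By Lemma 2.1 this never happens. Hence ITTCG is exactly Algorithm 2.1 with (4) and $(\omega_1,\omega_2)=(1,0)$.

The inverse BFGS update is

$$\mathcal U(H;s,y)=V^THV+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}.$$

*Unscaled L-BFGS with memory $m\ge1$* uses $d_k=-H_kg_k$ and $H_0=I$. The matrix $H_{k+1}$ is obtained from $I$ by applying $\mathcal U$ with the pairs $(s_j,y_j)$, $\max\{0,k-m+1\}\le j\le k$, in order. It is positive definite and satisfies $H_{k+1}y_k=s_k$. Since $Vg_{k+1}=p_k$ for the latest pair, the case $m=1$ is (3) with $\tau_k=c_k=1$.

**Remark 2.1.** Let $f$ be quadratic with Hessian $A$, and let $c_k=1$. Suppose that $d_k=-A^{-1}g_k$ and $\alpha_k\ne1$. Then $\eta_ky_k=g_{k+1}$ and $\eta_ks_k=A^{-1}g_{k+1}$, so

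$$d_{k+1}=-A^{-1}g_{k+1}-(1-\tau_k)g_{k+1}.$$

Only $\tau_k=1$ reproduces the Newton step. In this situation the product in (4) is positive, so the test rejects that choice.

## 3. Rates of convergence

**Assumption 3.1.** *The function $f$ is $C^2$, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$ and $L\ge1$.*

Put $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $y_k=A_ks_k$. For $A\succ0$, write $\langle u,v\rangle_A=u^TAv$. The symbol $\|\cdot\|_A$ denotes the corresponding vector and operator norms.

We follow the point $x_k+d_k$, which the method need never visit. The secant equation removes the explicit dependence of its evolution on the stepsize.

**Lemma 3.1.** *For unscaled L-BFGS,*

$$x_{k+1}+d_{k+1}=x_k+d_k-H_{k+1}(g_k+A_kd_k).\tag{7}$$

*Proof.* We have $g_{k+1}=(g_k+A_kd_k)+(\alpha_k-1)A_kd_k$. The equation $H_{k+1}y_k=s_k$ gives $H_{k+1}A_kd_k=d_k$. Therefore

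$$d_{k+1}=-H_{k+1}(g_k+A_kd_k)-(\alpha_k-1)d_k.$$

Adding (1) proves (7). □

The next lemma uses the classical projection form of the update; see [17].

**Lemma 3.2.** *Let $A\succ0$, and let $H$ be obtained from $I$ by BFGS updates with pairs of the form $(s,As)$. Then $\|I-HA\|_A\le\|I-A\|$.*

*Proof.* The matrix $P=I-ss^TA/(s^TAs)$ is an $A$-orthogonal projector. For $y=As$ we have $V^T=P$ and $VA=AP$. Hence, for any $G$,

$$I-\mathcal U(G;s,As)A=P(I-GA)P.$$

Thus an update cannot increase the norm in question, and initially $\|I-A\|_A=\|I-A\|$. □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and that $A=\nabla^2f(x^*)$ satisfies $\rho:=\|I-A\|<1$. Put $\bar\sigma=\max\{\sigma,1-2\delta\}$, or $\bar\sigma=\sigma$ if the steps satisfy the strong Wolfe conditions. Then every Wolfe run of unscaled L-BFGS, with any memory $m\ge1$, satisfies*

$$R\le R_*:=\max\{\rho,\bar\sigma\}.\tag{8}$$

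*If $f$ is quadratic, then for all $k$,*

$$\|x_k-x^*\|_A^2\le\left(1+(1-R_*^2)k\right)R_*^{2k}\,\|x_0-x^*\|_A^2.\tag{9}$$

*Proof.* For (8) we may assume that the run is infinite. The matrix $H_{k+1}$ is a continuous, positive definite function of at most $m$ pairs $(s_j/\|s_j\|,A_j)$, which range over a compact set. Hence $H_k$ and $H_k^{-1}$ are bounded.

Zoutendijk's theorem [19, Theorem 3.2] states that $\sum a_k^2/\|d_k\|^2<\infty$ for Wolfe steps along descent directions, when $f$ is bounded below and has a Lipschitz gradient. It follows that $g_k\to0$, so $x_k\to x^*$ and $A_k\to A$. Let $\tilde H_k$ be built like $H_k$, but from the pairs $(s_j,As_j)$. Uniform continuity gives $H_k-\tilde H_k\to0$.

Put $\xi_k=x_k-x^*$ and $e_k=\xi_k+d_k$. Then $d_k$ and $e_k$ are $O(\|\xi_k\|)$, and $g_k+A_kd_k=Ae_k+o(\|\xi_k\|)$. By (7),

$$e_{k+1}=(I-\tilde H_{k+1}A)e_k+o(\|\xi_k\|).$$

Lemma 3.2 now gives

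$$\|e_{k+1}\|_A\le\rho\|e_k\|_A+o(\|\xi_k\|_A).\tag{10}$$

Next let $u=-d_k/\|d_k\|_A$ and $\ell=\|s_k\|_A$. Write $\xi_k=z+wu$ with $\langle z,u\rangle_A=0$. Then

$$\xi_{k+1}=z+(w-\ell)u,\qquad\|z\|_A\le\|e_k\|_A,$$

because $z$ is also the component of $e_k$ that is $A$-orthogonal to $u$.

The positive number $\tilde w=g_k^Tu$ equals $w+o(\|\xi_k\|)$. By Taylor's formula,

$$g_{k+1}^Tu=\tilde w-(1+o(1))\ell,\qquad f(x_{k+1})-f(x_k)=-\ell\tilde w+(1+o(1))\frac{\ell^2}2.$$

Thus (2) implies

$$1-\sigma-o(1)\le\ell/\tilde w\le2(1-\delta)+o(1).$$

Strong Wolfe steps also satisfy $\ell/\tilde w\le1+\sigma+o(1)$. In either case $|w-\ell|\le\bar\sigma|w|+o(\|\xi_k\|)$, and so

$$\|\xi_{k+1}\|_A\le\|e_k\|_A+(\bar\sigma+o(1))\|\xi_k\|_A.\tag{11}$$

Given $\lambda>R_*$, choose $\beta>0$ with $\rho+\beta<\lambda$. By (10) and (11), the quantity $E_k=\|e_k\|_A+\beta\|\xi_k\|_A$ satisfies $E_{k+1}\le\lambda E_k$ for all large $k$. This proves (8).

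For a quadratic all the error terms vanish. Since $e_0=(I-A)\xi_0$, we have $\|e_k\|_A\le R_*^{k+1}\|\xi_0\|_A$. Moreover,

$$\|\xi_{k+1}\|_A^2\le\|z\|_A^2+R_*^2w^2\le(1-R_*^2)\|e_k\|_A^2+R_*^2\|\xi_k\|_A^2.$$

Induction gives (9). □

**Remark 3.1.** On a one-dimensional quadratic with $x^*=0$, both $x_{k+1}=\sigma x_k$ and $x_{k+1}=-(1-2\delta)x_k$ satisfy (2). The first also satisfies the strong conditions. Hence no choice of descent directions, not even Newton's, can guarantee $R<\bar\sigma$. Whenever $\rho\le\bar\sigma$, the bound (8) is therefore exact, and one stored pair already achieves the best possible worst-case factor.

**Remark 3.2.** Using the initial matrix $\gamma I$ is the same as applying the unscaled method to $\gamma f$. So Theorem 3.1 covers every $f$ satisfying Assumption 3.1, with $\rho=\|I-\gamma A\|$, provided that $0<\gamma<2/\lambda_{\max}(A)$.

For the whole family (3) there is a product bound. Its proof adapts the averaging argument of Powell [18].

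**Theorem 3.2.** *Under Assumption 3.1, every run of Algorithm 2.1 satisfies*

$$f(x_k)-f(x^*)\le\exp\left(-\frac{2\delta\mu(1-\sigma)k}{81L^2K}\right)\left(f(x_0)-f(x^*)\right),\qquad K=(5+\sqrt\omega)^2L^2.$$

*Proof.* Omit the index $k$, and put $a=a_{k+1}$ and $Q=\|s\|^2/y^Ts$. Assumption 3.1 gives

$$\|y\|^2\le L\,y^Ts,\qquad LQ\ge1,\qquad c\le\omega L,\qquad c\,y^Ts\ge\|y\|^2/L.$$

Together with (6), these yield

$$\|p\|\le\sqrt{2a},\qquad|\eta|\|y\|\le\sqrt{La},\qquad c|\eta|\|s\|\le\sqrt{\omega LaQ}.$$

Since $g_{k+1}=p+\eta y$, we obtain $a_j\ge\|g_j\|^2/(9L)$ for all $j\ge1$. This also holds for $j=0$.

Writing (3) as $d_{k+1}=-p-(1-\tau)\eta y+(y^Tp/y^Ts-c\eta)s$, we get

$$\|d_{k+1}\|\le\sqrt{2a}+2\sqrt{La}+\sqrt{2LaQ}+\sqrt{\omega LaQ}\le\sqrt{KaQ}.$$

Let $\psi_k=\|d_k\|^2/a_k$. By (2), $y^Ts\ge(1-\sigma)\alpha_ka_k$. Hence

$$\psi_{k+1}\le KQ\le\frac{K\alpha_k}{1-\sigma}\,\psi_k.$$

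Also $\psi_0=1$ and $\psi_k\ge a_k/\|g_k\|^2\ge1/(9L)$. Multiplying these inequalities and using the arithmetic–geometric mean inequality gives

$$\sum_{j<k}\alpha_j\ge\frac{k(1-\sigma)}{9LK}.$$

Finally, $\|g_j\|^2\ge2\mu(f(x_j)-f(x^*))$. By (2), step $j$ therefore multiplies the optimality gap by at most $\exp(-2\delta\mu\alpha_j/(9L))$. The result follows. □

## 4. Worst-case examples

Throughout this section, $f(x)=\frac12x^TAx$ and $\varepsilon=1-\sigma$. We specify a step by its ratio

$$r=\frac{g_{k+1}^Td_k}{g_k^Td_k}<1.$$

If $U$ is any nonzero vector parallel to $d_k$, then

$$s_k=-(1-r)\frac{g_k^TU}{U^TAU}\,U,\qquad f(x_{k+1})-f(x_k)=\frac{1+r}2\,g_k^Ts_k.\tag{12}$$

So the strong Wolfe conditions hold exactly when $|r|\le\sigma$ and $r\ge2\delta-1$. We call a step *short* if $r=\sigma$. The subscript $+$ marks quantities after a step.

The product examples repeat a cycle. About $1/\varepsilon$ short steps slowly reduce the stiff part of the gradient, and one overshooting step restores it. The coordinate with curvature $\mu$ changes by a factor of only $1-O(\mu)$ in each cycle.

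### 4.1. The sign test and the directions with $\tau<1$

**Theorem 4.1.** *Consider Algorithm 2.1 with a constant $\tau\in[-1,1)$ and put $\theta=1-\tau$, or consider ITTCG and put $\theta=1$. Let $\delta\le\theta/400$. There are $C,\mu_0,\varepsilon_0>0$, depending only on $\theta,\omega_1,\omega_2$, with the following property. If $\mu\le\mu_0$ and $\varepsilon\le\varepsilon_0$, then for $A=\operatorname{diag}(\mu,1)$ there is a strong Wolfe run with*

$$|x_k^{(1)}|\ge e^{-C\mu\varepsilon k}\,|x_0^{(1)}|>0\qquad\text{for all }k.$$

*Proof.* Describe an iterate by the slopes $t=g^{(2)}/g^{(1)}$ and $b=d^{(1)}/d^{(2)}$. Reflecting the second coordinate commutes with the algorithm and replaces $(b,t)$ by $(-b,-t)$. Put $S=6/\theta\ge3$.

*The new direction.* Suppose that the last step was parallel to $(b,1)$ and that the new gradient is parallel to $(1,t)$. Formula (3) is unchanged when $s_k$ and $y_k$ are multiplied by the same nonzero number. For fixed $\tau$ it is linear in $g_{k+1}$. So the new slope is a rational function $F_\mu(b,t)$ of $b$, $t$ and $\mu$.

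The product in (4) has the sign of

$$(b+t)(\mu b+t).\tag{13}$$

For $\mu\le1$, this is positive on the rectangle $|b|\le1$, $S\le t\le2S$. Thus ITTCG uses $\tau=0$ there.

To compute $F_0$, take $s=(b,1)$, $y=(0,1)$ and $g=(1,t)$. Then $\eta=b+t$, $p=(1,-b)$ and $c=\omega$, and (3) gives

$$-d_+=\left(1+b^2+\omega b(b+t),\ (\omega+\theta)(b+t)\right).$$

With $\gamma=\omega/(\omega+\theta)\in(0,1)$, it follows that

$$F_0(b,t)=\gamma b+(1-\gamma)\frac{1+b^2}{\theta(b+t)}.\tag{14}$$

On the rectangle, $4\le\theta(b+t)\le14$, so the last fraction lies in $[1/14,1/2]$. By uniform continuity, for all small $\mu$ and all points of the rectangle,

$$\gamma b+\frac{1-\gamma}{15}\le F_\mu(b,t)\le\gamma b+(1-\gamma).\tag{15}$$

In particular, the bound $|b|\le1$ is preserved.

*The steps.* Put $w=(b+t)/(1+\mu b^2)$. By (12),

$$\frac{g_+^{(1)}}{g^{(1)}}=1-(1-r)\mu bw,\qquad t_+=\frac{t-(1-r)w}{1-(1-r)\mu bw}.\tag{16}$$

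For a short step from the rectangle, and for $\mu$ small independently of $\varepsilon$,

$$t-t_+=\varepsilon\,\frac{w(1-\mu bt)}{1-\varepsilon\mu bw}\in[\varepsilon,\,3S\varepsilon].\tag{17}$$

Call a step *long* if $r=-\bar r$, where $\bar r=1-\theta/200$. It is a strong Wolfe step when $\varepsilon\le\theta/200$. Suppose that $S\le t\le S+1/32$ and $1/16\le b\le1$. For $\mu=0$, a long step gives

$$-t_+=\bar rt+(1+\bar r)b\in[S+0.09,\ S+2.04].$$

Hence, for small $\mu$,

$$S+1/16\le-t_+\le2S.\tag{18}$$

*The cycle.* Start with $g_0=(1,2S)$, so that $b_0=1/(2S)$. Each cycle begins with $|b|\le1$ and $S+1/16\le t\le2S$. Take short steps until $t\le S+1/32$.

Assume that $3S\varepsilon\le1/32$. By (15) and (17), these steps stay in the rectangle, and their number $j$ is finite and at least $1/(96S\varepsilon)$. At their end, (15) gives

$$b\ge1/15-2\gamma^j\ge1/16$$

if $\varepsilon$ is small. Now take one long step and reflect. By (18) and (15), a new cycle begins.

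*The rate.* Every long step is preceded by at least $1/(96S\varepsilon)$ short steps of its own cycle. Therefore

$$\sum_{j<k}(1-r_j)\le(1+192S)\,\varepsilon k.$$

Since $|bw|\le7S/3$, formula (16) shows that, for small $\mu$, step $j$ changes $\ln|g^{(1)}|$ by at most $5S\mu(1-r_j)$. As $g^{(1)}=\mu x^{(1)}$, the theorem follows. □

The constant in this proof is large because the construction serves the whole family. For ITTCG, a tailored cycle gives a small constant and a wider range of $\delta$.

**Proposition 4.1.** *Let $\delta\le1/4$ and $A=\operatorname{diag}(\mu,1)$. For all sufficiently small $\mu$ and $\varepsilon$, ITTCG has a strong Wolfe run with $R\ge e^{-9\mu\varepsilon}$.*

*Proof.* Keep the notation above, with $\theta=\omega=1$. A two-term direction remains parallel to the gradient if the last step is parallel to it. Hence $F_\mu(1/t,t)=1/t$. From (14),

$$F_0(b,t)-\frac1t=\left(b-\frac1t\right)\frac{2b+t}{2(b+t)}.\tag{19}$$

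For $b=1/t$ and $0.9\le t\le2.1$, the last factor lies in $(0,0.78)$. By continuity of $\partial F_\mu/\partial b$, there is a fixed neighbourhood of this arc on which, for small $\mu$,

$$|F_\mu(b,t)-1/t|\le0.8\,|b-1/t|.$$

The product (13) is positive on this neighbourhood, and also near $(b,t)=(1,-2)$.

Put $D=b-1/t$. Start with $t=2$ and $D=0$, and take short steps until $t\le1$. By (16), each lowers $t$ by an amount of order $\varepsilon$, so $|D_+|\le0.8|D|+O(\varepsilon)$. The phase therefore ends with $t=1+O(\varepsilon)$ and $b=1+O(\varepsilon)$. The same holds uniformly for all starting values of $(t,D)$ near $(2,0)$.

Now take a step with $r=-1/2$, which is admissible because $\delta\le1/4$. By (16) and (19),

$$t_+=-2+O(\mu+\varepsilon),\qquad D_+=O(\mu+\varepsilon).$$

Reflect and repeat. Then $D=o(1)$ throughout the run, uniformly as $(\mu,\varepsilon)\to0$.

A short step lowers $t$ by $(1+o(1))\varepsilon(t+1/t)$. It lowers $\ln|g^{(1)}|$ by $(1+o(1))\mu/t$ times that amount. A cycle therefore has

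$$\frac{1+o(1)}\varepsilon\int_1^2\frac{t\,dt}{1+t^2}=\frac{\frac12\ln(5/2)+o(1)}\varepsilon$$

steps. Its short steps lower $\ln|g^{(1)}|$ by $(\ln2+o(1))\mu$ in total, and its last step lowers it by $(3+o(1))\mu$. Finally, $2(3+\ln2)/\ln(5/2)<8.1$. □

### 4.2. Memoryless BFGS

We first compute one step in the plane. Let $B\succ0$ be a $2\times2$ matrix with eigenvalues $\lambda_1\le\lambda_2$. In this subsection, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the $B$-norm and $B$-inner product of planar vectors.

**Lemma 4.1.** *Apply memoryless BFGS to $\frac12x^TBx$. Let $u=-d/|d|$ and $x=z+Wu$, where $\langle z,u\rangle=0$, $z\ne0$ and $W>0$. Put $T=|z|/W$ and write $Bz=\nu z+\chi u$. Then*

$$\nu\in[\lambda_1,\lambda_2],\qquad|\chi|\le(\lambda_2-\lambda_1)|z|/2.$$

*After a step with ratio $r\ne0$, and with $t=T/|r|$,*

$$x_+=z+rWu,\qquad-d_+=\nu z+rWu,$$

$$T_+=\frac{|1-\nu|\,t}{1+\nu t^2},\qquad|z_+|=\frac{|1-\nu|\,|z|}{\sqrt{1+\nu^2t^2}}.\tag{20}$$

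*Proof.* The numbers $\nu$ and $\chi/|z|$ are a diagonal and an off-diagonal entry of the self-adjoint map $B$ in an orthonormal basis. This gives the two bounds.

The formula for $x_+$ follows from (12). In (3) we have $p=Bz$, $\eta s=rWu$ and $(y^Tp/y^Ts)s=\chi u$, which gives $d_+$. The vectors $x_+$ and $-d_+$ have inner product $\nu|z|^2+r^2W^2$ and span a parallelogram of area $|1-\nu||r|W|z|$. This gives (20). □

**Proposition 4.2.** *Let $\mu\le1/4$, $\sigma\ge1/2$ and $A=\operatorname{diag}(\mu,2\mu)$. Start memoryless BFGS at a nonzero point that is not an eigenvector, and take only short steps. Then $R\ge(1-2\mu)^2$.*

*Proof.* Apply Lemma 4.1 with $B=A$. We have $z_0\ne0$, and (20) shows that $z_k\ne0$ for all $k$. It also gives $T_k\le1/(2\sqrt\mu)$ for $k\ge1$, and hence $\nu^2t^2\le4\mu$. For these $k$,

$$|z_{k+1}|\ge\frac{1-2\mu}{\sqrt{1+4\mu}}\,|z_k|\ge(1-2\mu)^2|z_k|.$$

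Since $|x_k|\ge|z_k|$, the claim follows. □

The next theorem shows that the number 2 implicit in the hypothesis $\rho<1$ cannot be increased.

**Theorem 4.2.** *For every $L>2$ there are positive constants $\delta_0,\mu_0,\varepsilon_0,C$, depending only on $L$, with the following property. If $\delta\le\delta_0$, $\mu\le\mu_0$ and $\varepsilon\le\varepsilon_0$, then memoryless BFGS has a strong Wolfe run with $R\ge e^{-C\mu\varepsilon}$ on a quadratic in three variables with spectrum in $[\mu,L]$.*

*Proof.* Let $A=\operatorname{diag}(\mu,B)$, where $B=\operatorname{diag}(\lambda_1,L)$ and $\lambda_1=L-\Delta$. Put $T_0=\Delta/(2\sqrt{\lambda_1L})$. Since $L>2$, we can fix $\Delta>0$ so small that

$$\lambda_1-2>LT_0^2,\qquad T_0<\frac{\sqrt L}{1+L^2},\qquad\lambda_1^2-\frac{\Delta^2}4>2\sqrt{\lambda_1L},\qquad\Delta\sqrt L<2.\tag{21}$$

The third inequality implies

$$\bar\gamma:=\max_{T_0\le T\le\sqrt L}\frac{1+\Delta T/2}{\sqrt{1+\lambda_1^2T^2}}<1.$$

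Put $\bar q=2/(1-\bar\gamma)$ and $W_0=1/(2\sqrt{1+L})$.

*The state.* Up to positive factors, write

$$g=(\zeta,B\xi),\qquad-d=U=(\zeta q,u),\qquad|\xi|=|u|=1,\quad\zeta>0.$$

Define

$$W=\frac{\langle\xi,u\rangle+\zeta^2q}{1+\mu\zeta^2q^2},\qquad p=g-WAU,\qquad\chi=\frac{p^TAU}{U^TAU}.$$

By (12) and (3), a step with ratio $r$ gives $s=-(1-r)WU$ and $-d_+=p+(rW-\chi)U$. Put

$$\hat x=\xi-(1-r)Wu,\qquad v=B(\xi-Wu)+(rW-\chi)u.$$

The new state is then $\xi_+=\hat x/|\hat x|$, $u_+=v/|v|$, and

$$\frac{\zeta_+}\zeta=\frac{1-(1-r)\mu Wq}{|\hat x|},\qquad q_+=\frac\zeta{\zeta_+}\cdot\frac{1-\mu Wq+(rW-\chi)q}{|v|}.\tag{22}$$

Using $\langle\xi,u\rangle=W-\zeta^2q(1-\mu Wq)$, we also find

$$|\hat x|^2=1-(1-r)W\left[(1+r)W-2\zeta^2q(1-\mu Wq)\right].\tag{23}$$

*An invariant set.* Let $\mathcal K$ be the compact set of triples $(\xi,u,q)$ such that $|q|\le\bar q$ and the angle between $\xi$ and $u$ is acute, with tangent $T\in[T_0,\sqrt L]$. On $\mathcal K$, the formulas for $(\xi_+,u_+,q_+)$ extend continuously to $\mu=\zeta=0$, $r=\pm1$.

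At these limiting values, the computation in Lemma 4.1 gives $W\in[2W_0,1]$, $|\hat x|=1$, $|v|=W\sqrt{1+\nu^2T^2}\in[1,L]$, and

$$T_+=\frac{(\nu-1)T}{1+\nu T^2},\qquad q_+=\frac1{|v|}+\gamma q,\qquad\gamma=\frac{rW-\chi}{|v|}.$$

For fixed $\nu$, the expression for $T_+$ first increases and then decreases in $T$. Its maximum is less than $\sqrt L$. By the first two inequalities in (21), it exceeds $T_0$ at both endpoints of $[T_0,\sqrt L]$. Thus $T_0<T_+<\sqrt L$.

Next, $|\gamma|\le\bar\gamma$, so $|q_+|\le\bar q-1$. If $r=1$, the last inequality in (21) gives $\gamma>0$, and hence $q_+\ge\min\{q,0\}+1/L$.

By compactness there is $\epsilon_1\in(0,1/2]$ such that, whenever $\mu$, $\zeta$ and $1-|r|$ lie in $[0,\epsilon_1]$:

* the step maps $\mathcal K$ into itself;
* $W\in[W_0,2]$ and $|\mu Wq|\le1/2$;
* if $r>0$, then $q_+\ge\min\{q,0\}+1/(2L)$.

In particular, $q\ge1/(2L)$ after $J=\lceil2L\bar q\rceil+1$ or more consecutive short steps.

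*The steps.* Fix $\zeta_*\in(0,\epsilon_1]$ with $8\zeta_*^2\bar q\le W_0$, and suppose that $\zeta\in[\zeta_*/2,\zeta_*]$. For a short step, the bracket in (23) lies in $[W_0/2,5]$. By (22), for small $\mu$ and $\varepsilon$ such a step raises $\ln\zeta$ by an amount in $[C_1\varepsilon,C_2\varepsilon]$. Here $C_1,C_2>0$ depend only on $L$.

Call a step long if $1+r=\zeta_*^2/(32L)$. It is a strong Wolfe step if $\delta\le\delta_0:=\zeta_*^2/(64L)$ and $\varepsilon$ is small. If $q\ge1/(2L)$, then (23) gives

$$1+\frac{W_0\zeta_*^2}{16L}\le|\hat x|^2\le1+12\zeta_*^2\bar q\le\frac32.$$

For small $\mu$, a long step therefore lowers $\ln\zeta$ by an amount in $[2h,1/4]$, where $h\in(0,1/8]$ depends only on $L$.

*The cycle.* Choose $\xi$ proportional to $(\sqrt L,\sqrt{\lambda_1})$ in a $B$-orthonormal eigenbasis, and take $\zeta=\zeta_*e^{-2h}$. For $d_0=-g_0$ we have $u=B\xi/|B\xi|$, $T=T_0$ and $q=1/|B\xi|$. So the initial state lies in $\mathcal K$.

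Take a short step if $\zeta<\zeta_*e^{-h}$, and a long step otherwise. Assume that $C_2\varepsilon\le h/J$. By induction, $\zeta$ stays in $[\zeta_*/2,\zeta_*]$, and each long step is preceded by at least $h/(C_2\varepsilon)\ge J$ consecutive short steps. Thus all the estimates above apply throughout the run, and

$$\sum_{j<k}(1-r_j)\le(1+2C_2/h)\,\varepsilon k.$$

Each step multiplies $x^{(1)}$ by $1-(1-r)\mu Wq$, where $|Wq|\le2\bar q$. The bound on $R$ follows. □

### 4.3. The exact orders

**Theorem 4.3.** *Fix $L\ge1$, $\delta\in(0,1/2)$ and the parameters of the direction. For all sufficiently large $\kappa$ and $1/(1-\sigma)$, the quantity (5) has the following orders, with constants independent of $\kappa$ and $\sigma$.*

1. *For memoryless BFGS with $L<2$, $N=\Theta(\kappa+1/(1-\sigma))$.*
2. *For ITTCG with $\delta\le1/4$, $N=\Theta(\kappa/(1-\sigma))$.*
3. *For (3) with a constant $\tau\in[-1,1)$ and $\delta\le(1-\tau)/400$, $N=\Theta(\kappa/(1-\sigma))$.*
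4. *For memoryless BFGS with $L>2$ and $\delta\le\delta_0(L)$, $N=\Theta(\kappa/(1-\sigma))$.*

*The same orders hold if only strong Wolfe steps are admitted.*

*Proof.* In case 1 we have $\rho\le\max\{1-\mu,L-1\}$. Theorem 3.1 and the inequality $\ln(1/R)\ge1-R$ give

$$N\le\max\left\{\frac1\mu,\ \frac1{2-L},\ \frac1{1-\sigma},\ \frac1{2\delta}\right\}.$$

Proposition 4.2 gives $N\ge1/(8\mu)$, and Remark 3.1 gives $N\ge\sigma/(1-\sigma)$.

In cases 2–4, the upper bound follows from Theorem 3.2 and strong convexity. The lower bounds are Proposition 4.1, Theorem 4.1 and Theorem 4.2, respectively. All the lower bounds use strong Wolfe steps. □

## 5. Conclusion

The secant equation that motivated ITTCG has a precise benefit. When the Hessian at the solution has eigenvalues in $(0,2)$, the local rate of unscaled memoryless BFGS is bounded by the larger of two separate factors, one for conditioning and one for the line search. The sign test is not needed for descent, and it removes this benefit: in the worst case the two costs multiply. For small Armijo constants, so does any constant weight in $[-1,1)$ on the third term.

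These results concern the directions under arbitrary admissible steps. They do not cover the extra restarts, truncations or acceleration steps of particular codes. The separation is asymptotic in $\kappa$ and $1/(1-\sigma)$, so it does not conflict with the experiments at $\sigma=0.8$ in [1]. We have not treated memoryless BFGS in the borderline case $L=2$, or its self-scaled version.
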